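# A Short Convergence Proof for Private Federated Learning with Overwritten Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Clean Error Residual Feedback (CERF) is a recent method for sparsified, differentially private federated learning in which a client remembers only the dropped coordinates of its latest update. The existing proof of its convergence theorem imports two lemmas on local training and then estimates four terms of a descent inequality separately. In this paper, we give a short, self-contained proof. We weight each stored residual by the probability that it will be sent, so that the residuals cancel in the expected step. One triangle inequality then controls local training, and one expanded square gives the descent. The resulting bound holds for larger learning rates and implies the original theorem term by term. The argument also shows that discarded residuals do not cause an error floor.

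## 1 Introduction

In federated averaging (FedAvg), sampled clients run local gradient steps and a server averages their updates (McMahan et al., 2017). Sending only some coordinates saves communication, and error feedback keeps the others for later (Seide et al., 2014). CERF, introduced by Anonymous (2026), adapts this idea to differential privacy (DP) by overwriting the stored residual at every participation. Its main convergence result, Theorem 2 of that paper, bounds the average squared gradient norm for smooth nonconvex losses.

The original proof follows a virtual iterate that counts every stored residual in full. Under overwriting, however, part of each residual is never sent, and this part reappears as an extra drift. The proof bounds three inner products and a second moment, using two lemmas from Hu et al. (2024) for the local steps.

We keep the outer scheme of applying smoothness along a virtual sequence and telescoping, but we change the sequence and the estimates. The paper makes three contributions:

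- We prove the CERF convergence theorem at full strength, without quoting any result on federated learning or error feedback.
- We replace its three learning-rate conditions by one weaker condition, and remove the inverse learning rate from its staleness term.
- We show that, in expectation, the virtual iterate takes exactly $1-(1-p)^2$ times a FedAvg step, where $p$ is the fraction of coordinates sent. This gives a second bound with no compression floor.

## 2 Related Work

Virtual iterates come from perturbed iterate analysis (Mania et al., 2017) and are the usual tool for error feedback (Stich et al., 2018; Karimireddy et al., 2019; Stich & Karimireddy, 2020). In (Li & Li, 2023) and (Redie et al., 2026), error feedback is analyzed with local steps and partial participation, for residual rules different from that of CERF. In (Moayedikia, 2026), losing part of the memory under top-$k$ sparsification is shown to shift the averaged estimate. A random mask is unbiased up to a scalar, a standard fact used for instance in (Hu et al., 2024). Our weighting carries this fact over to overwritten residuals.

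Local drift is often bounded by unrolling a recursion, as in (Karimireddy et al., 2020). Bounding the drift in terms of itself is also known (Mishchenko et al., 2020; Li & Lyu, 2023), and Lemma 3 is a root-mean-square version of that idea. Lemma 2 extends the polarization step used for biased SGD (Ajalloeian & Stich, 2020) to two perturbed vectors.

The closest work is (Anonymous, 2026), which contains the only earlier proof of the theorem that we know of. The algorithm, the assumptions and the residual bound in Lemma 1 are due to that paper. Table 1 compares the two proofs.

Table 1: The two proofs of the convergence theorem.

| | (Anonymous, 2026) | This paper |
|---|---|---|
| Local training | two imported lemmas | one inequality, proved here |
| Residuals in the expected step | remain | cancel |
| Inner products to bound | three | one |
| Tools for the inner products | polarization, two Young inequalities | one expanded square |
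| Learning-rate conditions | three | one |

## 3 System Model and Problem Formulation

There are $n$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. The objective is $f=\frac1n\sum_i f_i$, with $f^*=\inf f>-\infty$. The initial model $\theta^0$ is fixed, and the residuals start at $e_i^0=0$.

In round $t$, the server draws a uniformly random set $\mathcal W^t$ of $r=n/K$ clients and a uniformly random mask $m^t\in\{0,1\}^d$ with $pd\ge1$ ones. Starting from $\theta_i^{t,0}=\theta^t$, client $i$ takes $\tau$ steps with gradient noise $\xi_i^{t,s}$:

$$\theta_i^{t,s+1}=\theta_i^{t,s}-\eta\big(\nabla f_i(\theta_i^{t,s})+\xi_i^{t,s}\big),\qquad g_i^t=\theta_i^{t,\tau}-\theta^t. \tag{1}$$

A selected client clips $\hat g_i^t=g_i^t+e_i^t\odot m^t$ to norm $C$. The coordinates outside the mask become its new residual. It adds $\mathcal N(0,C^2\sigma^2/r)$ noise to each remaining coordinate and uploads these, and the server adds the average upload to the model.

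The convergence theorem assumes that *clipping is inactive*: $\|\hat g_i^t\|\le C$ almost surely for every selected client. A round then reads

$$\theta^{t+1}=\theta^t+\frac1r\sum_{i\in\mathcal W^t}(g_i^t+e_i^t)\odot m^t+z^t\odot m^t,\qquad
e_i^{t+1}=\begin{cases}g_i^t\odot(1-m^t),& i\in\mathcal W^t,\\ e_i^t,& i\notin\mathcal W^t,\end{cases} \tag{2}$$

where $z^t\sim\mathcal N(0,C^2\sigma^2r^{-2}I_d)$ is the averaged DP noise.

As is customary, we define $g_i^t$ by (1) for unselected clients too, which does not change the algorithm. The variables $\mathcal W^t$, $m^t$ and $z^t$ are independent of one another, of earlier rounds, and of the local runs (1). This is the sampling model of the original theorem and its proof.

## 4 Proposed Solution

We use the abbreviations

$$\gamma=\eta\tau,\qquad q=1-p,\qquad \rho=p+pq=1-q^2,\qquad \Delta=f(\theta^0)-f^*,\qquad N=\frac{pdC^2\sigma^2K^2}{n^2},$$

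so that $N=\mathbb E\|z^t\odot m^t\|^2$.

A stored coordinate gets one more chance to be sent, and it succeeds with probability $p$. We therefore credit the model with a fraction $p$ of each residual:

$$x^t=\theta^t+\frac pr\sum_{i=1}^n e_i^t. \tag{3}$$

When client $i$ participates, its old residual contributes $e_i^t\odot m^t$ to the upload, and its credit $pe_i^t$ is withdrawn. These two changes cancel in expectation, whatever the age of the residual. A coordinate of the new update has weight $1$ if it is sent and weight $p$ if it is stored, so its mean weight is $\rho$. The expected step of $x^t$ is thus $\rho$ times the expected FedAvg step from $\theta^t$.

## 5 Theoretical Analysis

### 5.1 Convergence Analysis

**Assumption 1** (Smoothness). *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2** (Gradient noise). *Given the history before its local step, $\xi_i^{t,s}$ has mean zero and second moment at most $\zeta_i^2$. Put $\bar\zeta^2=\frac1n\sum_i\zeta_i^2$.*

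**Assumption 3** (Dissimilarity). *For some $\beta^2\ge1$ and $\varkappa^2\ge0$, every $\theta$ satisfies $\frac1n\sum_i\|\nabla f_i(\theta)\|^2\le\beta^2\|\nabla f(\theta)\|^2+\varkappa^2$.*

**Lemma 1** (Updates and residuals). *If clipping is inactive, then for all $i$ and $t$ we have $\|g_i^t\|\le C$ almost surely, and $\frac1n\sum_i\mathbb E\|e_i^t\|^2\le qC^2$.*

Appendix B.2 proves the lemma.

**Theorem 1** (Convergence). *Let Assumptions 1–3 hold, let clipping be inactive, and let $\eta\le\frac1{8\tau L\beta^2}$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2\le\frac{4\Delta}{\gamma T}+6\gamma L\varkappa^2+6\gamma L\bar\zeta^2+2p^2L^2K^2qC^2+\Big(\frac{4q^2}{\gamma^2}+\frac{4L}\gamma\Big)q^2C^2+\frac{2LN}\gamma. \tag{4}$$

Appendix B.3 proves the theorem. The original result follows by comparing coefficients.

**Corollary 1** (Theorem 2 of Anonymous, 2026). *Let Assumptions 1–3 hold, let clipping be inactive, and let $\eta\le\min\{\frac1{144\tau L\beta^2},\frac1{48\tau\beta^2},\frac1{12\tau L}\}$. Then*

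$$\begin{aligned}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2\le{}&\frac{4\Delta}{\gamma T}+2\gamma(32\gamma L^2+6L+3)\varkappa^2+4\gamma(2\eta L^2+2L+1)\bar\zeta^2\\&+\Big(\frac2\gamma+\frac12\Big)L^2K^2qC^2+\Big(\frac{16}{\gamma^2}+\frac{4L}\gamma\Big)q^2C^2+\frac{2LN}{\gamma}.\end{aligned} \tag{5}$$

*Proof.* Theorem 1 applies, and each of the six terms of (4) is at most the corresponding term of (5). The first and last terms agree. The coefficients of $\varkappa^2$ and $\bar\zeta^2$ in (5) are at least $12\gamma L$ and $8\gamma L$. Finally, $2p^2\le2/\gamma$ because $\gamma\le1/48$, and $4q^2\le16$. □

### 5.2 Convergence Without a Compression Floor

The next result is not needed for Corollary 1. It comes from changing one parameter in the same proof, as shown in Appendix B.4.

**Theorem 2.** *Under the hypotheses of Theorem 1,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|^2\le\frac{4\Delta}{\rho\gamma T}+6\gamma L(\varkappa^2+\bar\zeta^2)+2p^2L^2K^2qC^2+\frac{4Lq^2C^2}\gamma+\frac{2LN}{\rho\gamma}. \tag{6}$$

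**Remark 1.** Suppose all stochastic gradients have norm at most $H$. Updates and residuals then have norm at most $\gamma H$, so $C=2\gamma H$ keeps clipping inactive. Take $\gamma$ proportional to $T^{-1/2}$ and hold the other parameters fixed, including $\sigma$. The bound (6) is then $O(T^{-1/2})$, while (5) never falls below $64q^2H^2$.

## 6 Limitations

Like the original theorem, our results assume inactive clipping and a fresh client sample in every round. They do not cover the once-per-cycle allocation used in the CERF experiments. The cancellation in Section 4 relies on uniformly random masks. We neither use nor reprove the separate privacy theorem of Anonymous (2026). At a fixed privacy budget $\sigma$ grows with $T$, so the rate in Remark 1 does not apply to that regime.

## 7 Conclusion

Once residuals are weighted by their chance of being sent, CERF can be analyzed as FedAvg with a shorter expected step. This gives a short proof of its convergence theorem, with smaller error terms and a weaker condition on the learning rate.

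## References

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Anonymous. Efficient private federated learning with error feedback under random allocation. Under review at ICLR 2027, 2026.

Rui Hu, Yuanxiong Guo, and Yanmin Gong. Federated learning with sparsified model perturbation: Improving accuracy under client-level differential privacy. *IEEE Transactions on Mobile Computing*, 23(8):8242–8255, 2024.

Sai Praneeth Karimireddy, Quentin Rebjock, Sebastian U. Stich, and Martin Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*, 2019.

Sai Praneeth Karimireddy, Satyen Kale, Mehryar Mohri, Sashank J. Reddi, Sebastian U. Stich, and Ananda Theertha Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

Xiaoyun Li and Ping Li. Analysis of error feedback in federated non-convex optimization with biased compression: Fast convergence and partial participation. In *ICML*, 2023.

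Yipeng Li and Xinchen Lyu. Convergence analysis of sequential federated learning on heterogeneous data. arXiv:2311.03154, 2023.

Horia Mania, Xinghao Pan, Dimitris Papailiopoulos, Benjamin Recht, Kannan Ramchandran, and Michael I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4), 2017.

Brendan McMahan, Eider Moore, Daniel Ramage, Seth Hampson, and Blaise Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

Konstantin Mishchenko, Ahmed Khaled, and Peter Richtárik. Random reshuffling: Simple analysis with vast improvements. In *NeurIPS*, 2020.

Alireza Moayedikia. Statistical inference for federated learning with compressed communication and decayed error feedback. arXiv:2612.43280, 2026.

Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

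Dawit Kiros Redie, Reza Arablouei, and Stefan Werner. SA-PEF: Step-ahead partial error feedback for efficient federated learning. arXiv:2601.20738, 2026.

Frank Seide, Hao Fu, Jasha Droppo, Gang Li, and Dong Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In *Interspeech*, 2014.

Sebastian U. Stich and Sai Praneeth Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *Journal of Machine Learning Research*, 21, 2020.

Sebastian U. Stich, Jean-Baptiste Cordonnier, and Martin Jaggi. Sparsified SGD with memory. In *NeurIPS*, 2018.

## A Notation

We write $\mathbb E_t$ for expectation given all rounds before $t$. For random vectors $X_1,\dots,X_n$, let

$$[\![X_i]\!]=\Big(\frac1n\sum_{i=1}^n\mathbb E\|X_i\|^2\Big)^{1/2}.$$

For a single random vector this is $(\mathbb E\|X\|^2)^{1/2}$. It is an $L^2$ norm, so it satisfies the triangle inequality. By Jensen's inequality, it does not increase when we apply $\mathbb E_t$, average over all clients, or average over a uniform $r$-subset independent of the $X_i$.

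All iterates are square-integrable by induction, since the gradients are Lipschitz and the noises have finite variance. Hence all expectations below are finite.

## B Convergence Analysis

### B.1 Supporting Lemmas

**Lemma 2.** *For all $A,B,G\in\mathbb R^d$, we have $\|G\|^2\le2\langle A,B\rangle+\|A-G\|^2+\|B-G\|^2$.*

*Proof.* The right side minus the left side equals $\|A+B-G\|^2$. □

For a fixed round $t$, define

$$G=\nabla f(\theta^t),\qquad u=\frac1n\sum_i\mathbb E_t g_i^t,\qquad D=\max_{0\le s\le\tau}[\![\theta_i^{t,s}-\theta^t]\!],\qquad V^2=\beta^2[\![G]\!]^2+\varkappa^2+\bar\zeta^2.$$

Taking $s=\tau$ shows that $[\![g_i^t]\!]\le D$.

**Lemma 3** (Local training). *Under Assumptions 1–3, if $\gamma L\le\frac18$, then $D\le\frac87\gamma V$ and $[\![G+u/\gamma]\!]\le LD$.*

*Proof.* By (1),

$$\theta_i^{t,s}-\theta^t=-\eta\sum_{j<s}\Big(\big[\nabla f_i(\theta^t)+\xi_i^{t,j}\big]+\big[\nabla f_i(\theta_i^{t,j})-\nabla f_i(\theta^t)\big]\Big). \tag{7}$$

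The two summands in the first bracket are orthogonal in $L^2$, so that bracket has norm at most $V$ by Assumptions 2 and 3. The second bracket has norm at most $LD$. Therefore $D\le\gamma(V+LD)$, which gives the first claim.

For the second claim, set $s=\tau$ in (7), average over $i$ and apply $\mathbb E_t$. The left side becomes $u$, each first bracket becomes $G$, and each second bracket still has norm at most $LD$. □

### B.2 Proof of Lemma 1

Condition on the earlier rounds and on $g_i^t$. With positive probability, client $i$ is selected and $m^t$ repeats the mask of its last participation (any mask will do if there was none). On this event $e_i^t\odot m^t=0$, so $g_i^t=\hat g_i^t$. Since clipping is almost surely inactive, $\|g_i^t\|\le C$ almost surely.

Each client is selected with probability $1/K$ and each coordinate is dropped with probability $q$. Thus (2) gives

$$[\![e_i^{t+1}]\!]^2=\Big(1-\frac1K\Big)[\![e_i^t]\!]^2+\frac qK[\![g_i^t]\!]^2,$$

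and $[\![e_i^t]\!]^2\le qC^2$ follows by induction from $e_i^0=0$. □

### B.3 Proof of the Convergence Theorem

Fix $t$. The learning-rate condition says $\gamma L\beta^2\le\frac18$, so Lemma 3 applies.

**The virtual step.** By (2) and (3), with scalars added to vectors coordinatewise,

$$x^{t+1}-x^t=\frac1r\sum_{i\in\mathcal W^t}\Big(g_i^t\odot(p+qm^t)+e_i^t\odot(m^t-p)\Big)+z^t\odot m^t. \tag{8}$$

Each entry of $p+qm^t$ lies in $[0,1]$ and has mean $\rho$, so its second moment is at most $\rho$. Each entry of $m^t-p$ has mean zero and second moment $pq\le\rho q$. The noise $z^t$ is centered and independent of the other variables in (8). Using the independence of $\mathcal W^t$ and $m^t$ from the updates and residuals, we get

$$\mathbb E_t[x^{t+1}-x^t]=\rho u,\qquad [\![x^{t+1}-x^t]\!]^2\le2\rho[\![g_i^t]\!]^2+2\rho q[\![e_i^t]\!]^2+N\le2\rho(D^2+q^2C^2)+N, \tag{9}$$

where the last step uses Lemma 1. Since $x^t-\theta^t=pK\cdot\frac1n\sum_ie_i^t$, the same lemma gives $[\![x^t-\theta^t]\!]^2\le p^2K^2qC^2$.

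**Descent.** Let $\delta_t=\mathbb E[f(x^t)-f(x^{t+1})]$. For $h>0$, put $A=\nabla f(x^t)$ and $B=-\rho u/h$. Since $\nabla f$ is $L$-Lipschitz, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$ (Nesterov, 2004, Lemma 1.2.3). Taking $x=x^t$ and $y=x^{t+1}$ and using the mean in (9) yields

$$2h\,\mathbb E\langle A,B\rangle\le2\delta_t+L[\![x^{t+1}-x^t]\!]^2.$$

Also $[\![A-G]\!]\le L[\![x^t-\theta^t]\!]$. Lemma 2 and (9) now give

$$[\![G]\!]^2\le\frac{2\delta_t+2\rho L(D^2+q^2C^2)+LN}{h}+p^2L^2K^2qC^2+[\![G+\rho u/h]\!]^2. \tag{10}$$

**Summation.** Choose $h=\gamma$. We have $\rho=1-q^2$, and $\|u\|\le C$ by Lemma 1. By Lemma 3, the last term of (10) is therefore at most $(LD+q^2C/\gamma)^2\le2L^2D^2+2q^4C^2/\gamma^2$. As $\rho\le1$, the terms containing $D$ total at most

$$\frac{2L}\gamma(1+\gamma L)D^2\le2\cdot\frac98\cdot\frac{64}{49}\,\gamma LV^2\le3\gamma LV^2\le\frac12[\![G]\!]^2+3\gamma L(\varkappa^2+\bar\zeta^2). \tag{11}$$

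Move $\frac12[\![G]\!]^2$ to the left side of (10) and multiply by two:

$$\mathbb E\|\nabla f(\theta^t)\|^2\le\frac{4\delta_t}\gamma+6\gamma L(\varkappa^2+\bar\zeta^2)+2p^2L^2K^2qC^2+\frac{4q^4C^2}{\gamma^2}+\frac{4Lq^2C^2}\gamma+\frac{2LN}\gamma.$$

Since $x^0=\theta^0$, we have $\sum_{t<T}\delta_t=f(\theta^0)-\mathbb Ef(x^T)\le\Delta$. Averaging over $t$ proves (4). □

### B.4 Proof of Theorem 2

Choose $h=\rho\gamma$ in (10). The last term is now at most $L^2D^2$ by Lemma 3, so (11) again bounds the terms containing $D$. Moving $\frac12[\![G]\!]^2$ to the left, multiplying by two and averaging over $t$ gives (6). □
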